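# Chain length and the optimal relative error of private employer-employee tabulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haney et al. proposed a Blowfish policy that hides any one worker, and hides an establishment's count of every type of worker up to a factor $1+\alpha$. They release a single count with relative error independent of its size. We study how far this guarantee extends to an arbitrary workload of counts over public employer attributes and private worker attributes. We take $\alpha,\epsilon\le1$ and measure root mean squared relative error per query, over databases of unbounded size, allowing a data-independent additive term. The governing quantity is the workload's *chain length* $r$, the order of the largest triangular submatrix with unit diagonal that it induces at one establishment. Under $(\epsilon,\delta)$-privacy with $e^{-r}\le\delta\le\epsilon^2/100$, the optimal error of every workload is $\Theta(\min\{1,\alpha\sqrt{r\ln(1/\delta)}/\epsilon\})$. For fixed $\epsilon$ and $0<\delta\le1/10$, we find the exact leading constant as $r\to\infty$ and $\alpha\sqrt r\to0$. Under pure privacy, the threshold for a small constant error is $\epsilon/\alpha=\Theta(r)$. One unbiased algorithm attains all three bounds.

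## 1 Introduction

This paper concerns the accuracy with which many employment counts can be published from linked employer-employee data. Haney, Machanavajjhala, Kutzbach, Graham, Abowd and Vilhuber [10] formulated a privacy policy for the Census Bureau's LODES data that protects workers additively and employers multiplicatively. Their Log-Laplace algorithm answers one query with a relative error that does not grow with the size of the employers involved.

A data product contains many queries, and one step in the policy graph can rescale all of an employer's counts at once. Even queries on disjoint worker attributes therefore share the privacy budget. The later version of that work [9] recognizes this and charges once for each worker cell. Subsequent mechanisms for establishment data [6, 16] allow other transformations and other privacy accounting. Relative error has also been studied for counts of disjoint groups [7], and for general workloads when only individuals are protected [8]. We know of no earlier result that identifies the optimal error of a general workload under the employer policy.

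A related question has been answered without privacy. Newman and Rabinovich [13] and Brakensiek and Guruswami [4] study how many reweighted elements suffice to approximate the weight of every set in a family. Up to polylogarithmic factors, the answer at constant accuracy is the family's chain length, also called its triangular rank [4]. We show that this parameter also governs the cost of protecting employers, with no logarithmic loss. For $\alpha,\epsilon\le1$, worst-case databases, and a data-independent additive allowance, we:

- Give an unbiased algorithm whose relative error depends on the workload only through its chain length $r$. This can be exponentially smaller than the number of queries, the number of worker types, and the rank of the workload.
- Prove lower bounds for every workload and every algorithm. They match up to constants when $e^{-r}\le\delta\le\epsilon^2/100$, and up to a factor $1+o(1)$ in the limit of Theorem 4.1(b). For pure privacy they match at constant error.
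- Construct two examples for pure privacy. One shows that our algorithm's error bound, as a function of $r$ and $\epsilon/\alpha$, can be improved by at most the square root of a logarithm. The other shows that at the threshold budget, the additive term must be polynomial in the number of worker types for some workloads.

**Organization** Section 2 fixes the policy, and Section 3 defines workloads and error. Section 4 introduces chain length and states the main theorem. Section 5 gives the algorithms and Section 6 the lower bounds. Proofs are in the appendices.

## 2 Preliminaries

**Databases** The establishments and their public attributes are fixed. A *public cell* is a combination of public attribute values held by at least one establishment. Workers have types in a finite set $\mathcal T$ of size $d$, and a database $D$ assigns a histogram in $\mathbb N^{\mathcal T}$ to each establishment. We write $h_c$ for the sum of the histograms in public cell $c$, and $h(F)=\sum_{v\in F}h_v$ for $F\subseteq\mathcal T$.

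Throughout, $0<\alpha\le1$ and $0<\epsilon\le1$. We put
$$a=\ln(1+\alpha),\qquad\gamma=1/\alpha .$$

**Definition 2.1 (Neighbors [10])** *Two databases are neighbors under the policy $G$ if they differ at one establishment, whose histograms $h,h'$ either differ by one added or removed worker, or satisfy $h'_v\le(1+\alpha)h_v$ and $h_v\le(1+\alpha)h'_v$ for all $v$.*

The definition in [10] prints one of the two inequalities. We use both, as the privacy of Log-Laplace requires. That policy also has edges that change private establishment attributes. As in [10], our queries and algorithms never read those attributes.

**Definition 2.2 (Privacy)** *An algorithm $\mathcal M$ is $(\epsilon,\delta,G)$-private if $\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$ for all neighbors $D,D'$ and all events $S$. The case $\delta=0$ is pure, or $(\epsilon,G)$, privacy.*

Neighbors differ in one public cell $c$, and for every $F\subseteq\mathcal T$,
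$$\left|\ln(h_c(F)+\gamma)-\ln(h'_c(F)+\gamma)\right|\le a.\tag{1}$$

**Gaussian Noise** Let $\Phi$ be the standard normal distribution function. The least $\delta$ for which $N(0,\nu)$ and $N(1,\nu)$ satisfy the inequality of Definition 2.2 is [1]
$$\psi(\nu)=\Phi\Big(\frac1{2\sqrt\nu}-\epsilon\sqrt\nu\Big)-e^\epsilon\,\Phi\Big(-\frac1{2\sqrt\nu}-\epsilon\sqrt\nu\Big),\qquad\psi(0)=1.$$
This function decreases strictly to $0$. For $0<\delta<1$, define $\sigma=\sigma(\epsilon,\delta)>0$ by $\psi(\sigma^2)=\delta$.

## 3 Challenges in Answering Many Queries with Relative Error

### 3.1 Workloads

A *query* $q$ chooses a possibly empty set $F_{q,c}\subseteq\mathcal T$ for each public cell. Its answer is
$$q(D)=\sum_c h_c(F_{q,c}).$$
This includes all the marginal queries answered in [10]. Let $|q|=\sum_c|F_{q,c}|$. A *workload* $Q$ is a finite set of queries, not all zero. We write $\mathcal F_c$ for the family of nonempty sets $F_{q,c}$ with $q\in Q$, and $m=\max_c|\mathcal F_c|$.

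Public cells can be processed in parallel. Within a cell, composition splits the budget among the $m$ sets or the $d$ types, so its error grows with $\min\{m,d\}$.

### 3.2 Accuracy Desiderata

Worker privacy forces additive error on counts near zero. Log-Laplace accommodates this by making its error proportional to $q(D)+\gamma$. We allow any such shift.

**Definition 3.1 (Relative Error)** *An algorithm with answers $\tilde q$ has relative error $\eta$, with offsets $A_q\in[0,\infty)$, if*
$$\big(\mathbb E(\tilde q(D)-q(D))^2\big)^{1/2}\le\eta\,(q(D)+A_q)\quad\text{for all }D\text{ and all }q\in Q.$$
*The optimal error $\eta^*(Q)$ is the infimum of $\eta$ over all $(\epsilon,\delta,G)$-private algorithms and all offsets.*

Answering $0$ shows that $\eta^*\le1$. If only workers were protected, the Laplace mechanism would give $\eta^*=0$. Thus $\eta^*$ isolates the cost of protecting employers. As in Theorem 5.3 of [10], the guarantee covers databases of every size, and our lower bounds use very large establishments. We give explicit offsets for both of our algorithms.

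## 4 Optimal Error of a Workload

### 4.1 Chain Length

**Definition 4.1 (Chain Length [4, 13])** *A chain in a family $\mathcal F$ is a sequence $F_1,\dots,F_n\in\mathcal F$ in which each $F_j$ contains a type $v_j\notin F_1\cup\dots\cup F_{j-1}$. The chain length $r$ of a workload is the greatest length of a chain in any one $\mathcal F_c$.*

A chain gives a triangular submatrix of the incidence matrix, so its length is at most the rank of that matrix.

A marginal table with $n$ worker cells has $r=n$, and adding its coarser marginals does not change $r$. The 6-way table of [10] has $r=36$.

For an example with a large gap, let a type record a worker's home county in each of $p$ years, with at least $p$ counties. For each set $S$ of two or more years, count the workers whose county is not constant on $S$. These $2^p-p-1$ queries are linearly independent, as one sees from the types that are constant on one set of years and otherwise all distinct. In a chain, each new $S$ must join two connected components of the hypergraph formed by the earlier sets. Hence $r\le p-1$, and the sets $\{j,j+1\}$ attain this.

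### 4.2 Main Result

**Theorem 4.1** *Let $\alpha,\epsilon\in(0,1]$, and let $Q$ be any workload with chain length $r$. The constants in (a) and (c) are absolute.*

*(a) If $e^{-r}\le\delta\le\epsilon^2/100$, then*
$$\eta^*(Q)=\Theta\Big(\min\Big\{1,\frac{\alpha\sqrt{r\ln(1/\delta)}}{\epsilon}\Big\}\Big).$$

*(b) Fix $\epsilon$ and $0<\delta\le1/10$. Along any sequence of workloads and values of $\alpha$ with $r\to\infty$ and $\alpha\sqrt r\to0$,*
$$\eta^*(Q)=(1+o(1))\,\sigma(\epsilon,\delta)\,\alpha\sqrt r .$$

*(c) If $\delta=0$, then $\eta^*(Q)=\Omega(\min\{1,\alpha r/\epsilon\})$ and $\eta^*(Q)=O(\sqrt{\alpha r/\epsilon})$.*

In the ranges of (a) and (b), every workload costs what a table with $r$ disjoint worker cells costs. By (c), for any sufficiently small constant error, the ratio $\epsilon/\alpha$ needed under pure privacy is $\Theta(r)$. Section 6.2 shows that no formula in $r$ and $\epsilon/\alpha$ alone can close the gap in (c).

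## 5 Algorithms

### 5.1 Exponential Clock Algorithm

Algorithm 1 gives each worker type an exponential clock whose rate is its shifted count. It estimates the weight of a set from the first clock to ring in that set.

This estimator is Cohen's [5]. Smith, Song and Thakurta [14] showed that a related sketch, padded with dummy items, protects individuals in a single distinct count. The shift $\gamma$ and the factor $\xi$ come from Log-Laplace [10]. Our contribution is the joint privacy analysis of all the answers.

**Algorithm 1** Exponential Clocks

```
Require: database D, workload Q, number of rounds k ≥ 5
Ensure:  a noisy answer to every q in Q
  for each public cell c, independently:
    w_v ← h_c({v}) + γ for every type v
    Sample z ~ Laplace(1/k) and set ξ ← exp(z)
    Sample independent X[i,v] ~ Exponential(rate ξ·w_v), for i ≤ k and all v
    for each F in the family of cell c:
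      T_F ← Σ_i min_{v in F} X[i,v]
      est(c,F) ← (1 − 1/k²)(k − 1)/T_F − γ|F|
  Answer q by Σ_c est(c, F_{q,c}), where est(c,∅) = 0
```

**Lemma 5.1** *Algorithm 1 is unbiased and has relative error $(k-4)^{-1/2}$ with offsets $\gamma|q|$.*

A round uses $d$ clocks, but at most $r$ of them are the first to ring in some set. These clocks determine all the answers, and their identities and times can be revealed at a privacy cost that depends only on $r$.

**Theorem 5.2** *Run Algorithm 1 on a workload of chain length at most $r$.*

*(i) It is $(\epsilon,G)$-private if $(2r+1)ka\le\epsilon$.*

*(ii) It is $(\epsilon,\delta,G)$-private if $0<\delta\le1/e$ and $12kr\alpha^2\ln(1/\delta)\le\epsilon^2$.*

*(iii) For $0<\delta<1$ and $\sigma'>\sigma(\epsilon,\delta)$, there is $\alpha_0(\epsilon,\delta,\sigma')>0$ such that it is $(\epsilon,\delta,G)$-private whenever $\alpha\le\alpha_0$ and $kr(\sigma'a)^2\le1$.*

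The upper bounds of Theorem 4.1 follow by taking the largest permitted $k$, and answering $0$ if that $k$ is below $5$. In part (b), $k\to\infty$ and $a/\alpha\to1$, and we let $\sigma'$ decrease to $\sigma$.

**Discussion:** The algorithm takes time $O(kmd)$ per public cell. It needs only an upper bound on $r$ and never searches for a chain. Its answers need not add up across queries.

### 5.2 An Algorithm with a Smaller Offset

The offset $\gamma|q|$ is large when a query covers many types. A larger budget recovers the Log-Laplace offset in each public cell. For $g,h\in\mathbb R_{\ge0}^{\mathcal T}$, let
$$\Delta_c(g,h)=\max_{F\in\mathcal F_c}\Big|\ln\frac{g(F)+\gamma}{h(F)+\gamma}\Big|.$$
Algorithm 2 applies the exponential mechanism [12] to a net, following Blum, Ligett and Roth [3]. We make no claim about its running time.

**Algorithm 2** Multiplicative Net

```
Require: database D, workload Q, privacy parameter ε, target error η
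Ensure:  a noisy answer to every q in Q
  for each public cell c with a nonempty family, independently:
    Fix, without reading D, a maximal set N_c of nonnegative vectors
      whose pairwise Δ_c distances exceed η/4
    Sample g_c in N_c with probability ∝ exp(−ε·Δ_c(g_c, h_c)/(2a))
  Answer q by Σ_c g_c(F_{q,c})
```

**Theorem 5.3** *There is an absolute constant $C$ such that the following holds. If $0<\eta\le1$ and $\epsilon/\alpha\ge C\eta^{-3}r\ln(2m)\ln(2d)$, then Algorithm 2 is $(\epsilon,G)$-private and has relative error $\eta$ with offsets $\gamma\cdot|\{c:F_{q,c}\ne\emptyset\}|$.*

## 6 Lower Bounds

### 6.1 Bounds for Every Workload

We place geometrically increasing counts along a chain, as in the sparsification lower bound of [4]. Averaging over rescalings of these counts turns any algorithm into a noise distribution.

**Lemma 6.1** *For every workload of chain length $r$, there is a random vector $W\in\mathbb R^r$ with $\mathbb E(W_j-1)^2\le\eta^*(Q)^2$ for all $j$ and with the following property. Put $Z_j=\ln W_j$, or $Z_j=-\infty$ if $W_j\le0$. Then for every Borel set $S$ and every $u$ with $\|u\|_\infty\le a$,*
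$$\Pr[Z+u\in S]\le e^\epsilon\Pr[Z\in S]+\delta.\tag{2}$$

The next two theorems give the lower bounds of Theorem 4.1. The first uses a correlation test in the style of fingerprinting, and its rate is that of Steinke and Ullman [15] for one-way marginals. The second is a multiplicative counterpart of the asymptotic optimality of additive Gaussian noise shown by Wei, Bienstock and Polychroniadou [17]. We prove both directly.

**Theorem 6.2** *If $0\le\delta\le\epsilon^2/100$, then, with $\ln(1/0)=\infty$,*
$$\eta^*(Q)=\Omega\Big(\min\Big\{1,\frac\alpha\epsilon\sqrt{r\min\{r,\ln(1/\delta)\}}\Big\}\Big).$$

**Theorem 6.3** *Under the assumptions of Theorem 4.1(b), $\liminf\eta^*(Q)/(a\sqrt r)\ge\sigma(\epsilon,\delta)$.*

### 6.2 Two Examples for Pure Privacy

The lower bound in Theorem 4.1(c) is attained by $r$ disjoint cells. Let $\kappa=\epsilon/a\ge4r$, and add noise $Y$ with density proportional to $e^{-\kappa\|y\|_\infty}$ [11, 15] to the $r$ logarithms in (1). Since $\|Y\|_\infty$ has the Gamma distribution with shape $r$ and rate $\kappa$, the squared relative error is at most
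$$\mathbb E\,\|Y\|_\infty^2e^{2\|Y\|_\infty}=r(r+1)\kappa^{-2}(1-2/\kappa)^{-r-2}=O(r^2/\kappa^2).$$
Other workloads with the same chain length nearly attain the upper bound. Both of the following results are packing arguments [11].

**Theorem 6.4** *For all integers $b\ge1$ and $s\ge4$, there is a workload of chain length $r=bs$ such that, when $\delta=0$ and $\epsilon/\alpha\le b2^{s-4}$, we have $\eta^*(Q)\ge2^{-s/2}/32$.*

At $\epsilon/\alpha=b2^{s-4}$, this bound equals $\frac1{128}\sqrt{\alpha r/(s\epsilon)}$, and $s=O(\ln(2+\epsilon/(\alpha r)))$.

**Theorem 6.5** *For every odd prime $p$, there is a workload of chain length $3$ on one establishment and $d=p^2$ types with the following property. If an $(\epsilon,G)$-private algorithm has relative error $1/16$ with all offsets at most a positive integer $A$, then*
$$(1+\alpha A)^{4\epsilon/\alpha}\ge p/44 .$$

For this workload, Algorithm 1 reaches error $1/16$ at a constant ratio $\epsilon/\alpha$. At that ratio every algorithm needs an offset of $\gamma d^{\Omega(1)}$. Conversely, the offset $\gamma$ forces $\epsilon/\alpha=\Omega(\ln d)$, so some logarithmic factor in Theorem 5.3 is necessary.

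## 7 Conclusions

The relative error guarantee of Log-Laplace extends to arbitrary workloads at a price set by their chain length. In the ranges of Theorem 4.1, this price is optimal for every workload under approximate privacy, and at constant error under pure privacy. We have not determined the optimal pure error of each workload at high accuracy, the optimal offsets, or the optimal error when establishment sizes are bounded.

## A Proof of Lemma 5.1

*Proof:* Given $\xi$, the first clock in $F$ rings at rate $\xi w(F)$. So $T_F=\Gamma/(\xi w(F))$, where $\Gamma$ is a Gamma variable with shape $k$ and rate $1$, independent of $\xi$. We have
$$\mathbb E\Gamma^{-1}=\frac1{k-1},\quad\mathbb E\Gamma^{-2}=\frac1{(k-1)(k-2)},\quad\mathbb E\xi=\frac1{1-k^{-2}},\quad\mathbb E\xi^2=\frac1{1-4k^{-2}}.$$
Hence $(\mathrm{est}(c,F)+\gamma|F|)/w(F)$ has mean $1$ and second moment
$$\frac{k-1}{k-2}\Big(1+\frac{2k^2+1}{k^2(k^2-4)}\Big)\le\frac{k-1}{k-2}\Big(1+\frac2{(k-1)(k-4)}\Big)=1+\frac1{k-4}.$$
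The inequality reduces to $10k^3\ge17k^2-5k+4$. Each estimate is thus unbiased with variance at most $w(F)^2/(k-4)$. The cells are independent, and their weights $w(F_{q,c})$ sum to $q(D)+\gamma|q|$. □

## B Proof of Theorem 5.2

*Proof:* Fix neighbors $D,D'$. It suffices to consider the one cell in which they differ. Let $w,w'$ be its weights and $u_v=\ln(w'_v/w_v)$. By (1), $|u_v|\le a$.

**The transcript.** Run one round in time order. Having recorded $v_1,\dots,v_{j-1}$, let $U_j$ be the union of the sets of $\mathcal F_c$ that contain none of them. Stop if $U_j$ is empty. Otherwise record the next type $v_j\in U_j$ to ring, and the time $t_j$ since the previous record.

A set $F$ is contained in $U_j$ until one of its types is recorded. So the transcript determines the first ringing time of every set, and it suffices to prove that the transcripts of the $k$ rounds are private.

For each step $j$, some set of $\mathcal F_c$ contains $v_j$ and none of $v_1,\dots,v_{j-1}$. In reverse order these sets form a chain. A round therefore has at most $r$ steps.

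Since $U_j\subseteq U_{j-1}\setminus\{v_{j-1}\}$, no clock in $U_j$ has rung when step $j$ begins. By memorylessness, the density of $(v_j,t_j)$ given $\xi$ and the past is
$$\xi w_v\exp(-\xi t\,w(U_j)),\qquad v\in U_j,\ t>0.\tag{3}$$
The set $U_j$ is a function of the earlier records alone.

**Part (i).** Concatenate the rounds into a transcript of $n\le kr$ steps. Put $P=\prod_jw_{v_j}$ and $S=\sum_jt_jw(U_j)$, and let $f(z)=\frac k2e^{-k|z|}$. By (3), the transcript has density
$$P\int e^{nz-e^zS}f(z)\,dz=P\cdot S^{-n}\cdot\int e^{ny-e^y}f(y-\ln S)\,dy .$$
Replacing $w$ by $w'$ changes $\ln S$ by at most $a$. It therefore changes the logarithms of the three factors by at most $na$, $na$ and $ka$. The total is at most $(2r+1)ka$.

**Loss of one step.** For the remaining parts we condition on $\xi$, whose law does not depend on the data. Given the past, let $p_v=w_v/w(U_j)$ and $\beta=\sum_{v\in U_j}p_v(e^{u_v}-1)$. By (3), the log-likelihood ratio of step $j$ under $D$ is
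$$\ell_j=-u_v+\beta X,\tag{4}$$
where $v\sim p$ and $X$ is an independent exponential variable of rate $1$. With $\Lambda=\sum_j\ell_j$, the least valid $\delta$ for this ordered pair of transcript laws is $\mathbb E(1-e^{\epsilon-\Lambda})_+$. This is at most $\Pr[\Lambda>\epsilon]$.

**Part (ii).** Let $L=\ln(1/\delta)\ge1$. If $\epsilon<4L\alpha$, then $(2r+1)ka\le3kr\alpha\le\epsilon^2/(4L\alpha)<\epsilon$, and (i) applies.

Otherwise let $s=2L/\epsilon$, so that $s\ge2$ and $s\alpha\le1/2$. By (4), given the past,
$$\mathbb Ee^{s\ell_j}=\frac{\sum_vp_ve^{-su_v}}{\sum_vp_v\big(1-s(e^{u_v}-1)\big)}\le\max_{|u|\le a}\frac{e^{-su}}{1-s(e^u-1)}\le e^{s\alpha^2/2+s^2\alpha^2}\le e^{5s^2\alpha^2/4}.$$
Here we used $-\ln(1-y)\le y+y^2$ for $|y|\le1/2$, and $e^u-1-u\le\alpha^2/2$ for $|u|\le a$. There are at most $kr$ steps, so
$$\Pr[\Lambda>\epsilon]\le\exp\big(\tfrac54krs^2\alpha^2-s\epsilon\big)\le\exp\big(\tfrac5{12}L-2L\big)\le\delta .$$

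**Part (iii).** Let $b_j=\sum_vp_vu_v^2\le a^2$. Since $\beta=\sum_vp_vu_v+b_j/2+O(a^3)$, equation (4) gives the conditional moments
$$\mathbb E\ell_j=b_j/2+O(a^3),\qquad\operatorname{Var}\ell_j=b_j+O(a^3),\qquad\mathbb E|\ell_j|^3=O(a^3),$$
with absolute constants.

Pad the transcript to $n=\lfloor(\sigma'a)^{-2}\rfloor\ge kr$ steps, with $\ell_j=b_j=0$ in the added steps. To each step append a fresh observation that is $N(0,1)$ under $D$ and $N(\sqrt{a^2-b_j},1)$ under $D'$. This can only increase the least valid $\delta$.

Each step's loss now has conditional mean $a^2/2+O(a^3)$, variance $a^2+O(a^3)$, and third absolute moment $O(a^3)$. Its conditional characteristic function at $\theta$ is therefore $\exp((i\theta-\theta^2)a^2/2)+O_\theta(a^3)$. Conditioning successively, the total loss has characteristic function
$$\exp\big((i\theta-\theta^2)na^2/2\big)+O_\theta(na^3).$$
Along any sequence of workloads and neighbors with $a\to0$, the total loss thus converges in law to $N(1/(2\sigma'^2),1/\sigma'^2)$. This is the law of the loss between $N(0,\sigma'^2)$ and $N(1,\sigma'^2)$. The function $x\mapsto(1-e^{\epsilon-x})_+$ is bounded and continuous, so its expectation tends to $\psi(\sigma'^2)<\delta$. Since the sequence was arbitrary, the required $\alpha_0$ exists. □

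## C Proof of Theorem 5.3

*Proof:* Fix a cell, drop its subscript, and ignore types that lie in no set. Let $\theta=\eta/4$. By maximality, every nonnegative vector is within $\theta$ of the net.

**Sum of strengths.** The following inequality is of a kind familiar from sparsification [2, 13]. With $\mu_v(h)=\min_{F\ni v}(h(F)+\gamma)$,
$$\sum_vh_v/\mu_v(h)\le r.\tag{5}$$
To see this, list the sets in increasing order of $h(F)$ and keep those that cover a new type. They form a chain. The types first covered by $F$ have $\mu_v(h)=h(F)+\gamma$, so together they contribute at most $1$.

**Balls of radius 1.** Fix $h$ and let $\Delta(g,h)\le1$. Applying (5) to $g$ gives $\sum_vg_v/\mu_v(h)\le er$. Let $K=\lceil C_1\theta^{-2}\ln(2m)\rceil$ for a large constant $C_1$. Round each $Kg_v/\mu_v(h)$ to an adjacent integer $n_v$, independently and without bias, and put $\hat g_v=n_v\mu_v(h)/K$.

For $v\in F$, the error $\hat g_v-g_v$ has magnitude at most $b=e(g(F)+\gamma)/K$ and variance at most $bg_v$. Bernstein's inequality gives
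$$\Pr\big[|\hat g(F)-g(F)|>\tfrac\theta4(g(F)+\gamma)\big]\le2e^{-\Omega(\theta^2K)}<\tfrac1{2m}.$$
By a union bound and Markov's inequality, some rounding has both $\Delta(\hat g,g)\le\theta/2$ and $\sum_vn_v\le2erK$. Distinct net points receive distinct vectors $(n_v)$. Hence every ball of radius $1$ contains at most $e^H$ net points, where $H=2erK\ln(d+1)\ge\theta^{-2}$.

**Larger balls.** Let $\Delta(g,h)\le t$ for an integer $t\ge1$, and put $p_y=(h+e^yg)/(1+e^y)$. Each $\ln(p_y(F)+\gamma)$ is 1-Lipschitz in $y$. Also $p_{-t-2}$ is within $1/2$ of $h$, and $p_{t+2}$ is within $1/2$ of $g$. So $h$ reaches $g$ in $4t+10$ steps of length at most $1/2$. Moving the intermediate points to the net leaves every step of length at most $1$. A ball of radius $t$ therefore contains at most $e^{(4t+10)H}\le e^{14tH}$ net points.

**Privacy and error.** Let $\kappa=\epsilon/a$. For large $C$ we have $\kappa\theta\ge36H$, so the normalizing sum is finite. By (1), passing to a neighbor changes each weight and the normalizer by a factor of at most $e^{\epsilon/2}$. This proves privacy.

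The normalizer is at least $e^{-\kappa\theta/2}$. If a net point has distance $\Delta\in(t-1,t]$ from $h$ and $\Delta>2\theta$, then $\Delta-\theta\ge t\theta$. Thus the sampled point satisfies
$$\mathbb E(e^\Delta-1)^2\le(e^{2\theta}-1)^2+\sum_{t\ge1}e^{2t+14tH-\kappa\theta t/2}\le9\theta^2+2e^{-2H}\le10\theta^2\le\eta^2 .$$
Finally, $|g(F)-h(F)|\le(e^\Delta-1)(h(F)+\gamma)$. Minkowski's inequality over the cells completes the proof. □

## D Proof of Lemma 6.1

*Proof:* Take a chain $F_1,\dots,F_r$ in a cell $c$, with types $v_j$ and queries $q_j$. For an integer $B>1/a$, fix a private algorithm with relative error $\eta^*+1/B$.

For $x\in[-1,B+1]^r$, let $D(x)$ give one establishment of $c$ exactly $\lceil N^je^{x_j}\rceil$ workers of type $v_j$ for each $j$, and no others. The other establishments keep fixed workforces. Since $F_j$ contains $v_j$ and no $v_l$ with $l>j$,
$$q_j(D(x))=(1+o(1))N^je^{x_j}\quad\text{as }N\to\infty,$$
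uniformly in $x$. For large $N$, the databases $D(x)$ and $D(x')$ are equal or neighbors whenever $\|x-x'\|_\infty\le a-1/B$.

Draw $X$ uniformly from $[0,B]^r$ and put $W^B_j=\tilde q_j(D(X))/(N^je^{X_j})$. The offsets do not depend on $N$, so for large $N$ we have $\mathbb E(W_j^B-1)^2\le(\eta^*+2/B)^2$.

Let $\|u\|_\infty\le a-1/B$, and write $e^uW$ for the coordinatewise product. The coordinates of $e^uW^B$ are $\tilde q_j(D(X))/(N^je^{X_j-u_j})$. Privacy lets us replace $D(X)$ by $D(X-u)$, and $X-u$ is within total variation distance $r/B$ of $X$. So for every Borel $f:\mathbb R^r\to[0,1]$,
$$\mathbb Ef(e^uW^B)\le e^\epsilon\big(\mathbb Ef(W^B)+r/B\big)+\delta .$$

The $W^B$ have bounded second moments, so a subsequence converges in law to some $W$. Fatou's lemma gives the moment bound. We obtain $\mathbb Ef(e^uW)\le e^\epsilon\mathbb Ef(W)+\delta$ for continuous $f$ and $\|u\|_\infty<a$, and then for $\|u\|_\infty=a$ by dominated convergence. Approximation in $L^1$ of the sum of the two laws extends this to Borel $f$. Taking logarithms gives (2). □

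## E Proof of Theorem 6.2

*Proof:* We may assume $\eta^*\le1/4$. Let $R=3\eta^*$, and take $W,Z$ from Lemma 6.1. By Chebyshev's inequality, $|W_j-1|\le2\eta^*$ with probability at least $3/4$, and in that case $|Z_j|\le R$. Iterating (2), for an integer $t\ge1$ and $\|u\|_\infty\le ta$,
$$\Pr[Z+u\in S]\le e^{t\epsilon}\big(\Pr[Z\in S]+\delta/\epsilon\big).\tag{6}$$

**Case $r<128$.** Let $s=\lfloor1/\epsilon\rfloor a$. If $s>2R$, then $I=[s-R,s+R]$ is disjoint from $[-R,R]$, and (6) gives the contradiction
$$3/4\le\Pr[Z_1+s\in I]\le e\,(1/4+1/100)<3/4 .$$
So $R\ge s/2\ge a/(4\epsilon)$, which suffices for bounded $r$.

**Case $r\ge128$.** Let $\lambda=\min\{r/128,\frac12\ln(1/\delta)\}\ge1$ and $s=\lfloor\lambda/\epsilon\rfloor a\ge a\lambda/(2\epsilon)$. Let $\chi$ clip its argument to $[-R-s,R+s]$. For a uniform $u\in\{\pm1\}^r$ independent of $Z$, define
$$S_u=\Big\{y:\sum_ju_j\chi(y_j)\ge sr/2\Big\}.$$
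Hoeffding's inequality, given $Z$, yields $\Pr[Z\in S_u]\le\exp(-rs^2/(8(R+s)^2))$.

On the other hand,
$$u_j\chi(Z_j+su_j)=\frac{\chi(Z_j+s)-\chi(Z_j-s)}2+u_j\,\frac{\chi(Z_j+s)+\chi(Z_j-s)}2 .$$
The first term is nonnegative, and equals $s$ when $|Z_j|\le R$. With probability at least $1/2$, this holds for at least $r/2$ indices. Given $Z$, the sum of the second terms is symmetric about $0$. Hence $\Pr[Z+su\in S_u]\ge1/4$.

Average (6) over $u$. Since $e^\lambda\delta/\epsilon\le\sqrt\delta/\epsilon\le1/10$, we get
$$\frac{rs^2}{8(R+s)^2}\le\lambda+\ln\frac{20}3\le4\lambda .$$
So $R+s\ge s\sqrt{r/(32\lambda)}$, and the square root is at least $2$. Therefore
$$R\ge\frac s2\sqrt{\frac r{32\lambda}}\ge\frac{a\sqrt{r\lambda}}{23\epsilon}.$$
The theorem follows because $a\ge\alpha/2$. □

## F Proof of Theorem 6.3

*Proof:* Suppose that $\eta^*\le\sigma'a\sqrt r$ along a subsequence, for some $\sigma'<\sigma$. Take $W,Z$ from Lemma 6.1 and let $V=Z/(a\sqrt r)$. Choose $M\to\infty$ so slowly that $M^4/r\to0$ and $\tau=Ma\sqrt r\to0$. Let $\chi$ clip to $[-M,M]$. For a uniform $u\in\{\pm1\}^r$ independent of $V$, define
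$$T(y)=\frac1{\sqrt r}\sum_ju_j\chi(y_j),\qquad J(y)=\frac1r\sum_j\chi(y_j)^2 .$$

**The unshifted limit.** We have $\min\{|Z_j|,\tau\}\le e^\tau|W_j-1|$, so $\mathbb EJ(V)\le e^{2\tau}\sigma'^2$. Along a further subsequence, $J(V)$ converges in law to some $\nu\ge0$ with $\mathbb E\nu\le\sigma'^2$. Given $V$, the characteristic function of $T(V)$ at a fixed $\theta$ is
$$\prod_j\cos\big(\theta\chi(V_j)/\sqrt r\big)=\exp\big(-\theta^2J(V)/2+O_\theta(M^4/r)\big).$$
So $(T(V),J(V))$ converges in law to $(\sqrt\nu\,Y,\nu)$, where $Y$ is standard normal and independent of $\nu$.

**The shifted limit.** Replace $V$ by $V+u/\sqrt r$, which shifts $Z$ by $au$. This changes $J$ by at most $2M/\sqrt r$. Each index increases $T$ by an amount in $[0,1/r]$, and by exactly $1/r$ if $|V_j|\le M-1$. The fraction of other indices is at most $J(V)/(M-1)^2$, which tends to $0$ in probability. The shifted pair therefore converges in law to $(\sqrt\nu\,Y+1,\nu)$.

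Average (2) over $u$ and pass to the limit, first for continuous test functions and then for Borel ones, as in Appendix D. The event $\{(x,\nu):x\ge1/2+\epsilon\nu\}$ gives
$$\delta\ge\mathbb E\psi(\nu).\tag{7}$$

**A supporting line.** With $\varphi$ the standard normal density,
$$\psi'(x)=-\tfrac12x^{-3/2}\varphi\Big(\epsilon\sqrt x-\frac1{2\sqrt x}\Big),\qquad(\ln|\psi'|)'(x)=\frac{1-12x-4\epsilon^2x^2}{8x^2}.$$
So $\psi$ is concave on $[0,x_0]$ and convex on $[x_0,\infty)$, for some $x_0\le1/12$. As $\psi(1)$ decreases in $\epsilon$, we have $\psi(1)\ge\Phi(-1/2)-e\Phi(-3/2)>1/10$. Hence $\sigma>1$.

The tangent to $\psi$ at $\sigma^2$ lies below $\psi$ on $[x_0,\infty)$ by convexity. Its value at $0$ is at most $\delta+\varphi(0)/(2\sigma)<1=\psi(0)$, so by concavity it also lies below $\psi$ on $[0,x_0]$. Consequently
$$\mathbb E\psi(\nu)\ge\delta+|\psi'(\sigma^2)|\,(\sigma^2-\mathbb E\nu)>\delta,$$
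contradicting (7). □

## G Proof of Theorem 6.4

*Proof:* Use one establishment. The types are $b$ disjoint copies of $\mathbb F_2^s\setminus\{0\}$, so $d=b(2^s-1)$. For each copy and each nonzero $y\in\mathbb F_2^s$, one query counts the types $v$ of that copy with $\langle y,v\rangle=1$. Sets within one copy form a chain exactly when their vectors $y$ are linearly independent. So $r=bs$.

Let $B$ be the $d\times d$ incidence matrix. Each diagonal block of $B^\top B$ equals $2^{s-2}(I+\mathbf 1\mathbf 1^\top)$, so $\|B^{-1}\|^2\le2^{2-s}$.

Suppose an $(\epsilon,G)$-private algorithm has relative error $\eta\le2^{-s/2}/32$. For $z\in\{0,1\}^d$, let $D_z$ have histogram $N(\mathbf 1+z)$, where $N$ is large and exceeds all offsets. Every answer then has root mean squared error at most $2\eta N2^s$. Hence $\hat z=B^{-1}\tilde q/N-\mathbf 1$ satisfies
$$\mathbb E\|\hat z-z\|_2^2\le16\eta^22^sd\le d/64 .$$
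Rounding $\hat z$ to $\{0,1\}^d$ makes at most $d/16$ mistakes in expectation, and at most $d/8$ with probability at least $1/2$.

Now run the algorithm on $D_0$ and draw $z$ uniformly. By Hoeffding's inequality, the rounded output is within Hamming distance $d/8$ of $z$ with probability at most $e^{-d/4}$. For large $N$, every $D_z$ is within $\lfloor(\ln2)/a\rfloor+1\le2/\alpha$ steps of $D_0$. Privacy gives $1/2\le e^{2\epsilon/\alpha-d/4}$, and so
$$d\le8\epsilon/\alpha+3\le b2^{s-1}+3<b(2^s-1),$$
a contradiction. □

## H Proof of Theorem 6.5

*Proof:* Let $\mathcal T=\mathbb F_p^2$. For each affine line, one query counts the types off that line. Along a chain, the intersections of the lines decrease strictly. The longest such sequence is a line, a point, and the empty set, so $r=3$.

Let $D_v$ have $A$ workers, all of type $v$, and let $D_\emptyset$ have none. From a count $x$, one step can add any number of workers up to $\max\{1,\lfloor\alpha x\rfloor\}\ge(1+\alpha x)/3$. A full step multiplies $1+\alpha x$ by at least $1+\alpha/3$. So $D_v$ is within $t$ steps of $D_\emptyset$, for some $t\le1+4\alpha^{-1}\ln(1+\alpha A)$.

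Let $\mathcal L$ be the set of lines whose noisy answer is below $A/2$. On $D_v$, the true answer is $0$ for lines through $v$ and $A$ for the others. The root mean squared error is at most $A/8$, so each line is misclassified with probability at most $1/16$.

Say that $\mathcal L$ *fits* $v$ if it contains at least three quarters of the $p+1$ lines through $v$, and at most a quarter of the other $p^2-1$ lines. By two applications of Markov's inequality, $\mathcal L$ fits $v$ on $D_v$ with probability at least $1/2$.

If a fixed $\mathcal L$ fits some point, then $|\mathcal L|\le(p+1)(p+3)/4$. The number of its lines through a uniform point then has mean $|\mathcal L|/p\le(p+1)/2$. The variance is at most the mean, because incidences with two distinct lines are either independent or mutually exclusive. By Chebyshev's inequality, $\mathcal L$ fits at most a fraction $8/(p+1)$ of the points.

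Comparing each $D_v$ with $D_\emptyset$ and averaging over $v$ gives $1/2\le8e^{t\epsilon}/p$. Hence
$$(1+\alpha A)^{4\epsilon/\alpha}\ge\frac p{16e}\ge\frac p{44}.\qquad\square$$
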